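# How Many Views Does Co-Training Need? The Computational Threshold for Halfspaces under Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unlabeled data with $S$ views, each classified by a halfspace, whose law within each class is at least $\lambda$ times the product of its marginals. For every even $S$ we show that the threshold for polynomial-time learning is $\lambda=p^{S-1}$, where $p$ is the larger class probability. This determines the number of views required to within one. The algorithm needs no margin or centering. The lower bound holds unconditionally for statistical query algorithms, and for all efficient algorithms under a circular-security form of Learning with Errors.

## 1. Introduction

An object is often recorded in several ways at once: a lecture has audio, video, slides and a transcript. Such records are cheap and labels are not. If each view determines the class, then agreement among the views can take the place of labels, which is the premise of co-training [1]. Real views also share much that is unrelated to the class. It is therefore important to know how much dependence an efficient learner can tolerate, and whether more views let it tolerate more.

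Let $(X_1,\ldots,X_S,Y)$ be a random tuple with $X_s\in\mathbb R^d$, $Y\in\{\pm1\}$ and $Y=\operatorname{sign}\langle w_s,X_s\rangle$ for every $s$. The learner sees unlabeled tuples and seeks a classifier for each view, so only one view is needed at the classification step.

For two views that are independent given $Y$, the problem is solvable in polynomial time [2]. Blum and Balcan [3] asked whether independence can be weakened while keeping an efficient algorithm for halfspaces. The relaxations in [4], [5] do not give such an algorithm. The closest result is due to Blum and Mansour [6], who give one for two views under *weak dependence*. They require homogeneous separators, an inverse-polynomial margin, and a center of mass at the origin.

This leaves two questions. How much dependence can be tolerated for general halfspaces and general marginals? When two views are too dependent, how many are needed? We show that $S$ views cannot tolerate a weak dependence parameter below $p^{S-1}$, and that an even number $S$ of views tolerates every parameter above it. For example, with balanced classes and $\lambda=1/5$, learning is hard from two or three views and easy from four.

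Section 2 contains the definitions and Section 3 the theorems. Section 4 discusses their scope and their relation to earlier techniques, and Section 5 gives numerical values. All proofs are in Section 6.

## 2. Preliminaries

An *instance* is a law of $(X_1,\ldots,X_S,Y)$ with $Y\langle w_s,X_s\rangle>0$ for all $s$, whose coordinates are rationals of at most $b$ bits. Affine halfspaces are included by appending a constant coordinate. The number $S$ is fixed throughout.

Let $p_y=\Pr(Y=y)$ and $p=\max_y p_y$. Let $P$ be the law of the unlabeled tuple and $P_s$ its marginals, and let $P^y$ and $P_s^y$ be the same laws given $Y=y$. The *shuffled law* $Q=P_1\otimes\cdots\otimes P_S$ is sampled by taking each view from a different tuple. Inequalities between measures are setwise, and $f^\pm=\max(\pm f,0)$.

**Definition 1.** An instance is *$\lambda$-weakly dependent* if $P^y\ge\lambda\,P_1^y\otimes\cdots\otimes P_S^y$ for both $y$.

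This is the $S$-view form of the condition in [6]. A fraction $\lambda$ of each class has independent views, and the rest may be arbitrarily dependent.

Some stability properties are immediate. The condition survives dropping views, and passing the views through independent channels. If the class probabilities are bounded below, then $\lambda$ loses only a factor $1-o(1)$ when the law is multiplied pointwise by $1\pm o(1)$, or conditioned on a product event of probability $1-o(1)$.

**Definition 2.** An algorithm *learns to error $\varepsilon$* if it outputs $h_1,\ldots,h_S$ such that, for some sign $\sigma$, $\Pr(h_s(X_s)\ne\sigma Y)\le\varepsilon$ for all $s$. A polynomial-time algorithm must output classifiers that can be evaluated in polynomial time.

One labeled example determines $\sigma$ with probability at least $1-\varepsilon$. A constant classifier has error $1-p$.

A *statistical query* algorithm [7] accesses $P$ by asking for expectations of $[-1,1]$-valued functions, and receives any answer within a given tolerance.

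For general algorithms we use Learning with Errors (LWE) [8]. Let $q$ be a prime between $e^{\log^6n}$ and $2e^{\log^6n}$, and let the secret $v$ be uniform in $\{\pm1\}^n$, with $v_0=1$. An *encryption* of $m$ is a pair $(a,\langle a,v\rangle+m+e\bmod q)$. Here $a$ is uniform in $\mathbb Z_q^n$, and $e$ is a discrete Gaussian of standard deviation $n$, truncated to $[-n^2,n^2]$. The *relinearization key* consists of encryptions of $2^lv_iv_j$ for $0\le i\le j\le n$ and $0\le l\le\log_2q$.

**Assumption 1.** Every algorithm running in time $2^{n^{0.6}}$ has advantage $o(1)$ in distinguishing the relinearization key, followed by a stream of encryptions of $0$, from uniformly random pairs.

This is a subexponential form of the circular-security assumption used in fully homomorphic encryption [9], [10]. Only Theorem 3 depends on it.

The algorithm uses linear programming, VC bounds, stochastic gradient descent and the following Forster decomposition.

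**Fact 1** [11]. Given a finite multiset of nonzero vectors in $\mathbb Q^D$, a randomized polynomial-time algorithm finds, with high probability, a subspace $V$ of dimension $r\ge1$ and an invertible linear map $B:V\to\mathbb R^r$ with two properties. The subspace contains at least a fraction $r/D$ of the vectors. Over the vectors $\phi$ in $V$, the second moment matrix of $B\phi/\|B\phi\|$ is at least $I/(2r)$.

## 3. Main Results

**Theorem 1.** *Let $S\ge2$ be even. There is an algorithm that, given $\delta,\varepsilon\in(0,1)$ and unlabeled samples from a $\lambda$-weakly dependent instance with*
$$\lambda\ge p^{S-1}+\delta,$$
*learns to error $\varepsilon$ with probability at least $0.99$. It outputs halfspaces and runs in time $\operatorname{poly}(d,b,1/\delta,1/\varepsilon)$.*

There is no condition on the margin, the center of mass or the shape of the marginals. Nor is any upper bound placed on $dP/dQ$.

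Below the threshold it is hard even to beat a constant classifier. For the next two theorems, fix any $S\ge2$, $p\in[1/2,1)$, $0<\lambda<p^{S-1}$ and $c>0$. Each theorem gives, for infinitely many $d$, a random $\lambda$-weakly dependent instance with $p_+=p+o(1)$ and $b\le d$.

**Theorem 2.** *There are such instances, and $T=d^{\Omega(\log d/(\log\log d)^2)}$, for which every statistical query algorithm making at most $T$ queries of tolerance $1/T$ learns to error $1-p-c$ with probability $o(1)$.*

**Theorem 3.** *Under Assumption 1, there are such instances for which every polynomial-time algorithm learns to error $1-p-c$ with probability $o(1)$. This holds even if the algorithm also receives $(\log d)^{O(1)}$ labeled tuples. The instances have margin $|\langle w_s,X_s\rangle|\ge\|w_s\|\|X_s\|/d$.*

Since surplus views can be dropped, the theorems give the number of views required.

**Corollary 1.** *Fix $p\in[1/2,1)$ and $\lambda\in(0,1)$ with $\log\lambda/\log p$ not an integer, and put*
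$$S_0=\lfloor\log\lambda/\log p\rfloor+2.$$
*Learning from $2\le S<S_0$ views is hard in the sense of Theorems 2 and 3. Learning takes polynomial time from $S_0$ views if $S_0$ is even, and from $S_0+1$ views otherwise.*

## 4. Discussions

The threshold is purely computational. For any fixed $\lambda>0$ and $p<1$, Lemma 5 and uniform convergence show that exhaustive search learns from two views and polynomially many samples. Additional views therefore save running time on a problem that two views already determine. Theorem 3 also shows that, under Assumption 1, the centering condition of [6] cannot be removed, since the hard instances are homogeneous and have an inverse-polynomial margin.

The algorithm compares real tuples with shuffled ones, as in contrastive learning [12]. The condition $\lambda>p^{S-1}$ makes every tuple whose views have the same class more likely under $P$ than under $Q$. For two views these tuples form a halfspace in $x_1\otimes x_2$, so the comparison is a halfspace problem with Massart noise. We borrow from that setting the method of Diakonikolas, Gouleakis and Tzamos [13], which minimizes a convex loss, removes a level set and repeats.

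With more views, the tuples of constant class form a union of two intersections of halfspaces. The halfspace $\prod_s\langle w_s,x_s\rangle>0$ also contains patterns such as $(+,+,-,-)$, where $P$ vanishes, so the Massart condition fails. The new step is Lemma 3. It shows that whenever these patterns obstruct the convex program, freezing some of the views gives another convex program that succeeds.

The lower bounds use a hidden direction [14], and periodic structure lifted by monomials as in [15], [16], [17]. Those works concern labels with noise. Here all views must agree exactly while Definition 1 holds pointwise with the optimal constant, and this requires different constructions.

The results leave two cases open: the boundary $\lambda=p^{S-1}$, and the range $p^{S-1}<\lambda\le p^{S-2}$ for odd $S$. The second accounts for the gap of one view in Corollary 1.

## 5. Numerical Examples

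The table lists the least number of views that allows efficient learning. The entries are computed from Corollary 1.

| | $\lambda=0.6$ | $\lambda=0.3$ | $\lambda=0.2$ | $\lambda=0.01$ |
|---|---|---|---|---|
| $p=1/2$ | 2 | 3 or 4 | 4 | 8 |
| $p=3/4$ | 3 or 4 | 6 | 7 or 8 | 18 |

For balanced classes, each further pair of views divides the threshold by four.

## 6. Proofs

Auxiliary symbols are local to each subsection.

### 6.1 Proof of Theorem 1

Write $y_s=\operatorname{sign}\langle w_s,x_s\rangle$ and $y_A=\prod_{s\in A}y_s$. On tuples with all $y_s=y$ we have $Q=p_y^S\bigotimes_sP_s^y$ and $P\ge\lambda p_y\bigotimes_sP_s^y$. Hence
$$P\ge(1+\delta)Q\quad\text{on }\{y_1=\cdots=y_S\}.\tag{1}$$
The hypothesis also gives $\lambda\ge\delta$ and $1-p\ge\delta/S$.

We first find a set that has noticeable $Q$-mass and almost no $P$-mass, and then convert it into classifiers. The subroutines in Lemmas 1, 2 and 4 can be made to fail with arbitrarily small inverse-polynomial probability, which we suppress. Their inequalities have slack, so polynomial precision suffices.

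**Lemma 1.** *Let $\phi\in\mathbb Q^D$ be a random vector of polynomial bit length with $\langle w,\phi\rangle\ne0$. From samples of $\phi$ one can compute in polynomial time a map $\psi$ into the unit ball such that, for some unit vector $u$, the quantity $\langle u,\psi(\phi)\rangle$ is a nonnegative multiple of $\langle w,\phi\rangle$ and*
$$E\langle u,\psi\rangle^2\ge 1/(32D^2).$$

*Proof.* Apply Fact 1 to a sample. Put $\psi=B\phi/\|B\phi\|$ on $V$ and $\psi=0$ elsewhere. Let $u$ be the normalization of the vector representing the functional $\langle w,B^{-1}\cdot\rangle$.

At least a fraction $1/(4r)$ of the sample points in $V$ satisfy $\langle u,\psi\rangle^2\ge1/(4r)$. So the event $\langle u,\psi\rangle^2\ge1/(4D)$ has empirical probability at least $1/(4D)$. This event is a subspace intersected with a quadratic inequality, and such events have VC dimension $O(D^2)$. For a polynomial sample its true probability is therefore at least $1/(8D)$. ∎

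Call a map $\Phi$ from tuples into a unit ball *$(\beta,\gamma)$-good* if some $u$ with $\|u\|\le1$ satisfies
$$\langle u,\Phi\rangle\ge0\ \ P\text{-a.s.},\qquad \beta E_P\langle u,\Phi\rangle-E_Q\langle u,\Phi\rangle\ge\gamma.$$

**Lemma 2.** *Let $\Phi$ be efficiently computable, $\beta\in[0,1]$ and $\alpha,\gamma\in(0,1)$. There is a procedure, polynomial in $1/\alpha$ and $1/\gamma$, that reports failure or returns one of:*

*(a) a set $N$ with $Q(N)\ge\gamma/16$ and $P(N)\le\alpha$;*

*(b) a set $G\subseteq\{\Phi\ne0\}$ with $\beta P(G)-Q(G)\ge\gamma/8$.*

*It does not report failure if $\Phi$ is $(\beta,\gamma)$-good.*

*Proof.* Every proposed set is checked on fresh samples, so it suffices to treat good $\Phi$. Over $f=\langle u',\Phi\rangle$ with $\|u'\|\le1$, minimize the convex Lipschitz function
$$E_Qf-\beta E_Pf+\frac{32}{\alpha\gamma}E_Pf^-.$$
Its minimum is at most $-\gamma$, and stochastic gradient descent reaches a value at most $-\gamma/2$. Then $E_Pf^-\le\alpha\gamma/16$, so $N=\{f\le-\gamma/8\}$ has $P(N)\le\alpha/2$. If $Q(N)\ge\gamma/8$, we obtain (a).

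Otherwise $E_Qf^-\le\gamma/4$, and
$$\int_0^1\big(\beta P(f>t)-Q(f>t)\big)\,dt=\beta E_Pf^+-E_Qf^+\ge\gamma/4.$$
The empirical distribution functions of $f$ then locate a level set satisfying (b). ∎

**Lemma 3.** *Let $g$ map tuples to $[0,1]$, and put $m=E_Q[g\,\mathbf 1(y_1=\cdots=y_S=+1)]$. For a nonempty proper $A\subset[S]$ let*
$$G_A(x_{A^c})=E_Q[g\,y_A\mid x_{A^c}].$$
*If $E_Q\,G_A^-\le\eta$ for every such $A$, then*
$$E_Q[g\,y_{[S]}]\le m+S\eta\qquad\text{and}\qquad E_Qg\le2^S(m+S\eta).$$

*Proof.* Since $\mathbf 1(y_s=+1)-y_s=\mathbf 1(y_s=-1)$, telescoping gives
$$\prod_{s}\mathbf 1(y_s=+1)-y_{[S]}=\sum_{j=0}^{S-1}y_{[j]}\,\mathbf 1(y_{j+1}=-1)\prod_{t>j+1}\mathbf 1(y_t=+1).$$
Multiply by $g$ and take expectations. The term $j=0$ is nonnegative. Every other term is the expectation of $G_{[j]}$ times an indicator depending on the remaining views, so it is at least $-\eta$. This proves the first bound.

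For a pattern $\sigma\in\{\pm1\}^S$ let $m_\sigma=E_Q[g\,\mathbf 1(y=\sigma)]$. Changing $\sigma_s$ from $-1$ to $+1$ adds to $m_\sigma$ the expectation of $G_{\{s\}}$ times an indicator, which is at least $-\eta$. Thus $m_\sigma\le m+S\eta$ for every $\sigma$, and summing gives the second bound. ∎

**Lemma 4.** *There is $\gamma_0=1/\operatorname{poly}(d,1/\delta)$ such that, for every $\alpha\in(0,1)$, one can find an efficiently decidable set $N$ with $Q(N)\ge\gamma_0$ and $P(N)\le\alpha$ in time $\operatorname{poly}(d,b,1/\delta,1/\alpha)$.*

*Proof.* **Single views.** Apply Lemma 1 to view $t$, obtaining a map $\xi_t$ and a unit vector $u_t$. Call the maps $\xi_{t,i}^\pm\,\xi_t$, where $\xi_{t,i}$ is a coordinate of $\xi_t$, the *candidates* of view $t$. There are at most $2d$ of them. For each candidate $\chi$, the quantity $\langle u_t,\chi\rangle$ is a nonnegative multiple of $y_t$. Since
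$$\sum_iu_{t,i}\,E[\xi_{t,i}\langle u_t,\xi_t\rangle]\ge1/(32d^2),$$
some candidate $\chi_t$ has $|E\langle u_t,\chi_t\rangle|\ge a:=1/(64d^3)$. Fix one for the analysis, and call the sign of this mean the *polarity* of view $t$.

**The procedure.** Put
$$D=d^S,\quad \beta=1-\frac\delta4,\quad \rho=\frac{\delta}{128D^2},\quad \eta=\frac{\delta\rho}{8S2^S},\quad \gamma=\frac{a^2\eta}{2}.$$
We maintain a set $\Omega$ of tuples, initially all of them, with $Q(\Omega^c)\le\beta P(\Omega^c)$. In particular $Q(\Omega)\ge\delta/4$.

In each round, apply Lemma 1 to $x_1\otimes\cdots\otimes x_S$ under $Q$ conditioned on $\Omega$, with $w=w_1\otimes\cdots\otimes w_S$. Extend the resulting map $\psi$ by zero outside $\Omega$. For some unit vector $u$ we then have
$$\langle u,\psi\rangle=g\,y_{[S]},\qquad 0\le g\le1,\qquad E_Qg\ge E_Qg^2\ge\rho.$$
Draw polynomially many tuples $x^\circ$ from $Q$. Run Lemma 2 on each of the following maps:

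1. $\chi(x_s)\otimes\chi'(x_t)$, for candidates of distinct views, with parameters $(0,\gamma)$.
2. $\psi(x_A,x^\circ_{A^c})$ and $\psi(x_A,x^\circ_{A^c})\otimes\chi(x_t)$, for every $x^\circ$, nonempty proper $A$, view $t\notin A$ and candidate $\chi$, with parameters $(0,\gamma)$.
3. $\psi$, with parameters $(\beta,\gamma)$.

**One of these maps is good.** Suppose views $s$ and $t$ have opposite polarities. Then $\langle u_s,\chi_s\rangle\langle u_t,\chi_t\rangle$ is nonnegative under $P$ and has $Q$-mean at most $-a^2$, so a map in item 1 is good. Otherwise, after renaming the classes, every polarity is positive.

Suppose next that $E_QG_A^->\eta$ for some nonempty proper $A$. Each $x^\circ$ has probability at least $\eta/2$ of satisfying $G_A(x^\circ_{A^c})\le-\eta/2$, so one of those drawn does. The function
$$x\mapsto g(x_A,x^\circ_{A^c})\,y_A$$
equals $\pm\langle u,\psi(x_A,x^\circ_{A^c})\rangle$ with a fixed sign, and its $Q$-mean is at most $-\eta/2$. If $|A|$ is even, it is nonnegative under $P$. If $|A|$ is odd, multiply it by $\langle u_t,\chi_t\rangle$ for some $t\notin A$. The product is nonnegative under $P$ and, by independence, has $Q$-mean at most $-a\eta/2$. In either case a map in item 2 is good.

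In the remaining case Lemma 3 applies. Because $S$ is even, $\langle u,\psi\rangle=g\ge0$ under $P$, and (1) gives $E_Pg\ge(1+\delta)m$. Since $\beta(1+\delta)\ge1+\delta/2$,
$$\beta E_P\langle u,\psi\rangle-E_Q\langle u,\psi\rangle\ge\frac\delta2m-S\eta\ge\frac\delta2\big(2^{-S}\rho-S\eta\big)-S\eta\ge\eta.$$
So the map in item 3 is good.

**Termination.** If any call returns a set of type (a), we are done with $\gamma_0=\gamma/16$. Type (b) is impossible with parameters $(0,\gamma)$. So otherwise item 3 returns $G\subseteq\Omega$ with $Q(G)\le\beta P(G)$ and $P(G)\ge\gamma/8$. Removing $G$ from $\Omega$ preserves the invariant, and this can happen at most $8/\gamma$ times. ∎

**Lemma 5.** *Suppose $h_1(X_1),\ldots,h_S(X_S)$ all agree with probability at least $1-\zeta$, and each value of $h_1$ has probability greater than $\zeta/\lambda$. Then, up to a common sign, every $h_s$ has error at most $2\zeta/\lambda$.*

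*Proof.* Let $a_y=P_1^y(h_1=+1)$ and $b_y=P_2^y(h_2=+1)$. Weak dependence gives
$$\zeta\ge\lambda\sum_yp_y\big(a_y(1-b_y)+b_y(1-a_y)\big)\ge\lambda\sum_yp_y\min(a_y,1-a_y).$$
So $h_1$ differs from some function of $Y$ with probability at most $\zeta/\lambda$. That function cannot be constant, so it is $\pm Y$. Each $h_s$ differs from $h_1$ with probability at most $\zeta$. ∎

*Proof of Theorem 1.* Put $\zeta=\varepsilon\delta^2/(8S)$. Classifiers with error at most $\zeta/(2S)$ meet both conditions of Lemma 5 with a factor of two to spare, even with $\lambda$ replaced by its lower bound $\delta$. The conditions can be tested on unlabeled data. It therefore suffices to give a polynomial-time trial that finds such classifiers with inverse-polynomial probability. We repeat the trial until the test is passed.

**Nearly pure sets.** Let $\theta<1$ be an inverse polynomial, fixed below. Apply Lemma 4 with $\alpha=\theta^S\gamma_02^{-S}$, and put $q_\sigma=Q(N\cap\{y=\sigma\})$. By (1), both constant patterns have $q_\sigma\le\alpha$. The heaviest pattern has mass at least $\gamma_02^{-S}$, so it is not constant.

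Change its minus signs to plus signs one at a time. At some step the mass is multiplied by at most $\theta$. Let the first such step change coordinate $s$ of the pattern $\sigma$, so that $q_\sigma\ge\alpha$.

Freeze the views other than $s$ at a random sample from $Q$, and let $C_-$ be the resulting section of $N$ in view $s$. Let $\mu_-$ and $\mu_+$ be the $P_s$-masses of its negative and positive parts. Let $\mathcal E$ be the event that the frozen views follow $\sigma$. Then
$$E\big[\mathbf 1_{\mathcal E}\,(\mu_--\mu_+/(2\theta))\big]\ge q_\sigma/2.$$
The integrand is at most one. So with probability at least $\alpha/4$ we have $\mu_-\ge\alpha/4$ and $\mu_+\le2\theta\mu_-$.

Changing plus signs to minus signs instead gives a nearly pure positive set $C_+$ in some view $s'$. The trial guesses $s$ and $s'$. Choose distinct views $t\ne s$ and $t'\ne s'$. This is possible for $S\ge3$, and also for $S=2$, where necessarily $s\ne s'$.

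**Classifiers.** Let $U$ be $X_t$ conditioned on $X_s\in C_-$. Independently, let $U'$ be $X_{t'}$ conditioned on $X_{s'}\in C_+$. Both are sampled by rejection, with a time limit. Draw $n_2$ pairs $(U,U')$ and $n_2$ real pairs $(X_t,X_{t'})$, and solve the linear program
$$X_t^\top MX_{t'}\ge1,\qquad U^\top MU'\le-1.$$
With $\theta=1/(40n_2)$, all the $U$ are negative and all the $U'$ are positive with probability at least $0.9$. On that event a multiple of $w_tw_{t'}^\top$ is feasible. Moreover, by weak dependence, the pairs $(U,U')$ are then independent draws from a law that dominates $\lambda^2P_t^-\otimes P_{t'}^+$.

For $n_2=\operatorname{poly}(d/\varepsilon_2)$, the VC bound shows that $M$ has the wrong sign with probability at most $\varepsilon_2$ on each kind of pair. Draw $x'\sim P_{t'}$, which is positive with probability at least $\delta/S$. Given that it is positive, the halfspace $h(x)=\operatorname{sign}(x^\top Mx')$ has expected error at most
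$$p_+\frac{\varepsilon_2}{\lambda p_+}+p_-\frac{\varepsilon_2}{\lambda^2}\le\frac{2\varepsilon_2}{\delta^2}.$$

Let $n_1$ be the number of labeled tuples needed to learn all $S$ halfspaces to error $\zeta/(2S)$ by linear programming. Take $\varepsilon_2=\delta^2/(20n_1)$. Then $h$ labels $n_1$ fresh tuples correctly with probability at least $0.9$, and we learn the halfspaces from them. The parameters are chosen in the order $n_1,\varepsilon_2,n_2,\theta,\alpha$, and each is polynomial or inverse polynomial. ∎

### 6.2 Proof of Theorem 2

**Construction.** Fix a smooth compactly supported $\theta:\mathbb R\to[0,1]$ whose standard Gaussian mean $t$ is close to one, and put $a=(1-p)/t^S<1$. Let $c_+$ and $c_-$ be smooth nonnegative $2\pi$-periodic functions of mean one, supported modulo $2\pi$ in disjoint closed intervals. Let $\gamma\to\infty$ through the integers, and put $n=\gamma^2$.

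Set $A(z)=\theta(z)c_-(\gamma z)$, so that $\hat A(\xi)=\sum_k\hat c_-(k)\hat\theta(\xi-k\gamma)$. Let $\bar A$ be the real function obtained by keeping only the frequencies $|\xi|<\gamma/2$. Then $\|\hat A\|_1=O(1)$, and $\bar A\to\theta$ uniformly because $\hat\theta$ is integrable and $\hat c_-$ is summable. For large $\gamma$, both terms of
$$F(z_1,\ldots,z_S)=a\prod_sA(z_s)+\Big(1-a\prod_s\bar A(z_s)\Big)\prod_sc_+(\gamma z_s)$$
are nonnegative.

For a unit vector $v\in\mathbb R^n$, put $F_v(x)=F(\langle v,x_1\rangle,\ldots,\langle v,x_S\rangle)$. Let $P_v$ have density proportional to $F_v$ with respect to the standard Gaussian law on $(\mathbb R^n)^S$. The first term is class $-1$ and the second is class $+1$. Below, $E$ denotes Gaussian expectation.

We have
$$F-1=a\Big(\prod A-\prod\bar A\Big)+\Big(1-a\prod\bar A\Big)\Big(\prod c_+-1\Big).$$
Each summand is the Fourier transform of a measure of total variation $O(1)$, supported on $\|\xi\|_\infty\ge\gamma/2$. The Gaussian characteristic function therefore gives
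$$|EF_v-1|=O(e^{-n/8}),\qquad |E(F_v-1)(F_{v'}-1)|=O(e^{-n/8})\quad\text{if }|\langle v,v'\rangle|\le\tfrac12.\tag{2}$$
The second bound uses $\|\xi v+\xi'v'\|^2\ge(\xi^2+\xi'^2)/2$.

**Weak dependence.** The negative class has independent views. By the Riemann–Lebesgue lemma its probability tends to $at^S=1-p$.

On the positive class, the joint density is at least $(1-o(1))(1-a\theta(z_1))\prod_sc_+(\gamma z_s)$. The positive part of each marginal has density
$$(1\pm o(1))\big(1-at^{S-1}\theta(z_s)\big)c_+(\gamma z_s).$$
So on all-positive tuples $P_v\ge(\kappa-o(1))Q$, where $\kappa=(1-a)/(1-at^{S-1})$. The positive class thus has parameter $\kappa p^{S-1}-o(1)$. This exceeds $\lambda$ when $t$ is close enough to one.

**Halfspaces.** The support of $A$ lies in $O(\gamma)$ intervals, each at distance $\Omega(1/\gamma)$ from the support of $c_+(\gamma\,\cdot)$. The label is therefore the sign of a polynomial of degree $O(\gamma)$ in $\langle v,x_s\rangle$, with roots at the midpoints of the adjacent gaps.

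Condition on $\|x_s\|\le n$ for all $s$, an event of probability $1-e^{-\Omega(n^2)}$, and round coordinates to multiples of $n^{-2}$. This preserves the labels and, up to a factor $1-o(1)$, the weak dependence parameter. Replace each view by its monomials. After padding we obtain an instance with $\log d=\Theta(\gamma\log\gamma)$ and $b\le d$. A query to this instance is a query to $P_v$, up to error $e^{-\Omega(n^2)}$.

**Queries.** Random choice gives $\lfloor e^{n/20}\rfloor$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. Take $v$ uniformly among them.

By (2), the Gram matrix of the functions $F_v-1$ has norm $O(1)$. Hence $\sum_v(E[f(F_v-1)])^2=O(1)$ whenever $|f|\le1$. Put $T=e^{n/100}$, which is $d^{\Omega(\log d/(\log\log d)^2)}$, and answer every query by its Gaussian mean. Each answer is invalid for only $O(T^2)$ directions. So with probability $1-o(1)$ all $T$ answers are valid, and the algorithm returns an output that was determined without reference to $v$.

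Let $H$ be the set on which that output, or its negation, predicts $-1$ from the first view. Let $\eta$ be its Gaussian measure. For all but an $o(1)$ fraction of directions, $P_v(H)=\eta+o(1)$. The same Gram matrix argument applied to $\prod A-\prod\bar A$ gives
$$\Pr(H,\,Y=-1)=aE\Big[\mathbf 1_H\prod_s\theta(\langle v,x_s\rangle)\Big]+o(1)\le a\eta+o(1).$$
The error is therefore at least $(1-p)+\eta-2a\eta-o(1)$. Since $2a\le t^{-S}$, this exceeds $1-p-c$ when $t$ is close enough to one. ∎

### 6.3 Proof of Theorem 3

Each view will be a ciphertext, and its label will be the sign of the plaintext. A polynomial of low degree can read this sign unless the inner product with the secret is unusually large. We arrange that all plaintexts are positive whenever any view has a large inner product. Write $\bar p=1-p$, and represent residues modulo $q$ in $(-q/2,q/2)$.

**Step 1: a polynomial that detects large inner products.** For independent uniform $a_s\in\mathbb Z_q^n$, put $I_s=\langle\lfloor na_s/q\rceil,v\rangle\in[-n^2,n^2]$, with coordinatewise rounding. Let $H=\lceil n^{3/2}\log n\rceil$ and $\mathcal B=\{-H,\ldots,H\}$. By Hoeffding's inequality, $\Pr(I_s\notin\mathcal B)=n^{-\omega(1)}$.

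The odd integer $D_s=2I_s^2-2H^2-1$ is negative exactly when $I_s\in\mathcal B$. Following [18], let
$$\Lambda(x)=\prod_{l=1}^{\lceil\log_2(2n^4)\rceil}(x+2^l)^{2S}.$$
For odd $x\in[1,2n^4]$ we have $|2^l+x|\ge|2^l-x|>0$ for all $l$, and the ratio is at least $3$ when $x\le2^l\le2x$. Thus $\Lambda(x)\ge9^S\Lambda(-x)>0$. It follows that the integer polynomial
$$T(I)=\Big(\sum_s\frac{\Lambda(D_s)}{\Lambda(-D_s)}-1\Big)\prod_s\Lambda(-D_s)$$
is negative for $I\in\mathcal B^S$ and positive otherwise. It has degree $O(\log n)$. Its coefficients are at most $e^{O(\log^2n)}$ in absolute value, and $1\le|T(I)|\le e^{O(\log^2n)}$.

**Step 2: the plaintexts.** We hide $|T|$ by applying the Laplace mechanism [19] to its logarithm. Put $L=\log^5n$ and $\eta=e^{-\log^{3/2}n}$. Let $\rho$ be the law of $r$ when $\log r$ has density proportional to $\exp(-|w-L|/\log^3n)$ for $w\in[0,2L]$. Let $\upsilon$ be the law of $r$ when $\log r$ is uniform on $[0,3L]$. Put $\nu=\rho+\eta\upsilon$.

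For $1\le\ell\le e^{O(\log^2n)}$, the law $\rho_\ell$ of $\ell r$ under $\rho$ satisfies
$$|\rho_\ell-\rho|\le o(1)\,\nu.\tag{3}$$
Indeed, where both densities of the logarithm are positive, their ratio is $e^{\pm O(1/\log n)}$. Elsewhere on their supports, both are at most $e^{-(1-o(1))\log^2n}=o(\eta/L)$.

Let $Z=\nu^{\otimes S}-\rho^{\otimes S}$, a positive measure of mass $O(\eta)$, and let $R=2e^{3L}$. Let $Z_k$ be the image of $Z$ under $r\mapsto Rk-r_1$. Define
$$\pi=n\,|\mathcal B|^S\sum_{k=1}^{4Sn^4}Z_k,\qquad \nu_+=\nu+\pi.$$
The measure $\pi$ has mass $n^{-\omega(1)}$.

Independently of $I$, choose a component and a vector $r$ according to the following measures, and define the plaintext vector $u$ as shown.

| Component | Measure of $r$ | Plaintext $u_s$ |
|---|---|---|
| 1 | $\bar p\,\rho^{\otimes S}$ | $r_sT(I)$ |
| 2 | $p\,\rho^{\otimes S}$ | $r_s$ |
| 3, one for each $j\in\mathcal B^S$ | $\bar p\,Z$ | $R\lVert I-j\rVert^2-r_s$ |
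| 4 | $\nu_+^{\otimes S}-\rho^{\otimes S}$ | $r_s$ |

Components 3 and 4 have total mass $n^{-\omega(1)}$, so normalization changes the measures by a factor $1-o(1)$. Each measure is a sum of polynomially many explicit product measures, and can be sampled to exponentially high precision.

In every component $|u_s|\ge1$ and all the $u_s$ have the same sign, which we take as $Y$. Moreover $Y=-1$ only if $I\in\mathcal B^S$. Except with probability $n^{-\omega(1)}$, we have $Y=-1$ exactly when component 1 is chosen. In particular $p_+=p+o(1)$.

**Step 3: weak dependence of the pairs $(I_s,u_s)$.** Given $I\in\mathcal B^S$, the negative outcomes give $-u$ the measure
$$\bar p\,\rho_{|T(I)|}^{\otimes S}+\bar pZ=(1\pm o(1))\,\bar p\,\nu^{\otimes S},$$
by (3). The $I_s$ are independent, so the negative class is within a factor $1\pm o(1)$ of a product measure. Its parameter is $1-o(1)$.

Given any $I$, the positive outcomes give $u$ the measure $(1\pm o(1))K_I+J_I$, again by (3). Here
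$$K_I=\nu_+^{\otimes S}-\bar p\,\mathbf 1(I\in\mathcal B^S)\rho^{\otimes S}\ \ge\ p\,\nu_+^{\otimes S},$$
and $J_I\ge0$ comes from component 3 with $j\ne I$. By the definition of $\pi$, every marginal of $J_I$ is at most $\pi/n\le\nu_+/n$.

Now integrate out the other views. Given $I_s=i$, the positive part of the law of $u_s$ is $(1\pm o(1))k_i$, where $k_i=\nu_+-\bar p\,\mathbf 1(i\in\mathcal B)\rho$. Since $\rho\le\nu_+$,
$$k_{I_1}\otimes\cdots\otimes k_{I_S}\le k_{I_1}\otimes\nu_+^{\otimes(S-1)}\le K_I.$$
So on all-positive tuples the joint law is at least $1-o(1)$ times the shuffled law. The positive class therefore has parameter $p^{S-1}-o(1)$, which exceeds $\lambda$.

**Step 4: generating the views without the secret.** Given the $a_s$, the component and $r$, each $u_s$ is a known multilinear polynomial in $v$. It has degree at most $k=O(\log n)$ and coefficients of size $e^{O(L)}$. There are $K=e^{O(\log^2n)}$ monomials of degree at most $k$.

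The relinearization key lets us encrypt $f(v)$ for any known integer polynomial $f$ of this degree, as in [9]. Suppose $\beta-\langle a,v\rangle\equiv m+e$. Then $v_i(\beta-\langle a,v\rangle)$ is a known quadratic polynomial in $v$. Expanding its coefficients in binary and adding key entries gives a pair that encrypts $v_im$, with the noise bound increased by $\operatorname{poly}(n)$. Starting from the pair $(0,m)$, we obtain each term of $f$ in at most $k$ such steps.

We add the terms and a fresh encryption of zero, which makes the vector $a$ uniform and independent of $f$. Choose $E=e^{O(\log^2n)}$ so that the resulting noise is at most $E-K$. Put $W=nE$ and $\Gamma=4nW$.

Let $f_s$ be the polynomial $\Gamma u_s$ with its coefficients rounded. Let the integer $C=e^{O(L)}$ bound all possible such coefficients, and put $M=2SKC$. The polynomial $f_s$ depends on all the vectors $a_t$, including $a_s$, so we insert it after encryption by rejection sampling, as in [20]:

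1. For each $s$, draw a polynomial $\mu_s^\circ$ with coefficients uniform on the integers of $[-M-C,M+C]$. Encrypt $\mu_s^\circ(v)$ as $(a_s,\beta_s)$.
2. Draw the component and $r$, and put $\mu_s=\mu_s^\circ-f_s$. Restart unless all coefficients of all $\mu_s$ lie in $[-M,M]$.
3. Add to each $\beta_s$ an independent integer $e$ with probability proportional to $\exp(-|e|/W)$. Output the views $(a_s,\mu_s,\beta_s)$.

The acceptance probability is $\big((2M+1)/(2M+2C+1)\big)^{SK}\ge1/2$, whatever the $f_s$ are. After acceptance, the $a_s$ and $\mu_s$ are therefore uniform and independent of each other, of the component and of $r$. The component and $r$ keep their law.

Define the integer $z_s=\beta_s-\langle a_s,v\rangle-\mu_s(v)$. Then
$$z_s\equiv\lfloor\Gamma u_s\rceil+\Delta_s\pmod q,$$
where $\Delta_s$ is the noise added in item 3 plus a shift of size at most $E$. Given all other randomness, the shift changes each noise probability by a factor $e^{\pm1/n}$.

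For fixed $v$ and key, define the instance by conditioning on $|\Delta_s|\le nW$ for all $s$. This changes the law by $e^{-\Omega(n)}$ in total variation.

The instance is pointwise within a factor $1\pm o(1)$ of the law in which the $\Delta_s$ are independent, unshifted and truncated. Under that law each view is obtained from $(I_s,u_s)$ through an independent channel. By Step 3, the instance is $\lambda$-weakly dependent for large $n$.

**Step 5: halfspaces.** The quantities $\Gamma|u_s|+nW$ and $|\mu_s(v)|$ are $e^{O(L)}=o(q)$. So the residue of $z_s$ is nonzero, has absolute value below $q/4$, and has sign $Y$.

If $Y=-1$, then $I_s\in\mathcal B$, so $|\langle a_s,v\rangle|\le(q/n)(H+n/2)$ and $|z_s|\le q(H/n+2)$. Put $m=\lceil H/n\rceil+3$. The polynomial
$$\prod_{|l|\le m}(z-lq)(2z-2lq+q)$$
is negative exactly on the intervals $(lq-q/2,\,lq)$ with $|l|\le m$. At $z=z_s$ it is thus a nonzero integer with sign $Y$.

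Now $z_s$ is linear in the $n+K+1$ coordinates of the view, and $m=O(\sqrt n\log n)$. Replace each view by its monomials of degree at most $4m+2$. The number of features, their sizes and the sizes of the weights are all $\exp(O(\sqrt n\log^7n))$. Padding to $d=\lceil\exp(n^{0.55})\rceil$ gives homogeneous halfspaces with margin at least $1/d$ and $b\le d$.

**Step 6: the distinguisher.** Apply the generator of Step 4 to the challenge in Assumption 1. Give a tuple the surrogate label $-1$ if it comes from component 1, and $+1$ otherwise. Run the learner, using surrogate labels for its labeled tuples. On fresh tuples, estimate the errors of $h_1$ and $-h_1$ against the surrogate label. Accept if one estimate is below $1-p-c/2$. The total time is $\operatorname{poly}(d)<2^{n^{0.6}}$.

For a real challenge, the learner's input is within $o(1)$ in total variation of a correct sample from the instance. This is because it uses $e^{o(n)}$ tuples and $\operatorname{poly}(n)$ labels, and each surrogate label is wrong with probability $n^{-\omega(1)}$. So we accept with at least the learner's success probability, less $o(1)$.

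For a uniform challenge, the views are uniform and independent of the component. Every classifier then has surrogate error at least $1-p-o(1)$, and we accept with probability $o(1)$. By Assumption 1, the learner succeeds with probability $o(1)$. ∎

### 6.4 Comments

Both directions are governed by the ratio $dP/dQ$ on tuples of constant class, which weak dependence bounds below by $\lambda/p^{S-1}$. The algorithm works when this bound exceeds one. In the hard instances the ratio is close to one on tuples whose views all lie in a rare tail of the majority class.

Evenness of $S$ is used once, in Lemma 4, to make $y_{[S]}=1$ under $P$. Closing the gap for odd $S$ requires either a substitute for that step or a different family of hard instances.
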